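\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\qhat}{\widehat{q}}
\newcommand{\tstar}{t^{\star}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\deferred}{\begin{proof} In Appendix~\ref{sec:proofs}. \end{proof}}

\title{What if censoring depends on the cause being predicted?\\
Conformal calibration under label-dependent dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censoring-weighted prediction sets for the cause of failure by a fixed horizon
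assume that dropout says nothing about the outcome once the covariates are
known. We instead give each label its own unknown censoring distribution,
although the label of a censored subject is never seen. Given a lower bound $g$
on the probability of full follow-up, calibrating on the least favourable
assignment of the missing labels that passes label-stratified log-rank and
positivity checks gives coverage at least $1-\alpha$ at every sample size. If
the covariate means of the labels at risk are separated by $\sigma$, the
cumulative incidence functions are identified and coverage approaches nominal
at rate $n^{-1/2}$, up to logarithms. With a single cause, the sample size
needed is polynomial in $1/\sigma$ and $1/g$. With two or more causes it is
$g^{-\Theta(1/\sigma)}$ in the worst case, and no calibration rule improves the
order of this exponent. Matching bounds describe how the exponent depends on
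the drift of the covariate means during follow-up.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Yang and Zhao (2026) study conformal sets for the horizon label under competing
risks: the cause of failure by time $\tstar$, or event-free status. They weight
the subjects whose label is observed and prove a coverage floor under
independent censoring. Their last simulation lets the censoring hazard depend
on the latent cause. As that dependence grows, pooled coverage drops from
$0.900$ to $0.884$ and coverage of the affected cause from $0.821$ to $0.681$.
Their theory does not apply to this design.

Such dependence is easy to imagine. Patients who will die of a cancer and
patients who will die of something else may leave a study at different rates.
The obvious repair is one censoring distribution per label. It cannot be fitted
directly, because every observed censoring event belongs to a subject whose
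label is missing. We ask whether calibration is possible anyway, and how many
subjects it takes. There are three results.
\begin{enumerate}
\item \emph{Finite-sample coverage under label-dependent censoring.} We keep
the assignments of the missing labels under which censoring looks unrelated to
the covariates within each label, and use the least favourable one. Coverage is
at least $1-\alpha$ for every score and every sample size
(Theorem~\ref{thm:floor}). Neither the event times nor the censoring hazards
need a parametric model.

\item \emph{Covariates that separate the labels identify the population law.}
Under a separation condition, all retained assignments give nearly the same
score distribution (Lemma~\ref{lem:stable}). The cumulative incidence functions
are therefore identified (Corollary~\ref{cor:ident}), and the procedure
approaches nominal coverage at a nearly parametric rate without knowing the
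separation (Theorem~\ref{thm:upper}).

\item \emph{A second cause makes the problem exponentially harder.} With
competing causes, a small error among late failures can be multiplied many
times on its way back to time zero. We determine the order of the resulting
exponent (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
Table~\ref{tab:regimes} lists the main cases.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Worst-case calibration size needed for a fixed small error in
coverage, as the separation $\sigma$ tends to $0$. The constant $g$ bounds the
probability of full follow-up and $v$ bounds the drift of the covariate means
(Assumptions~\ref{as:pos} and~\ref{as:sep}). The number of causes is fixed.}
\label{tab:regimes}
\small
\begin{tabular}{lll}
\toprule
drift & one cause & two or more causes\\
\midrule
$v\le\sigma$ & polynomial in $1/(\sigma g)$ & polynomial in $1/(\sigma g)$\\
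$v$ and $g$ fixed & polynomial in $1/\sigma$ & $\exp\{\Theta(\sigma^{-1/2})\}$\\
unrestricted & polynomial in $1/(\sigma g)$ & $g^{-\Theta(1/\sigma)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.} The guarantees of Cand\`es et al.\ (2023), Yi et al.\
(2025), Farina et al.\ (2026), Yang and Zhao (2026) and Mao (2026) assume that
censoring is independent of the outcome given the covariates. Our model and
theirs both contain covariate-free independent censoring, and neither contains
the other. The partial-label method of Javanmardi et al.\ (2023) is valid under
any censoring, but it charges each censored subject its largest score and in
general stays conservative as the sample grows. Our procedure is that method
restricted to a confidence set of assignments. Maximising over a confidence set
and paying its error probability is the device of Berger and Boos (1994).

In our model the covariates are shadow variables: they predict the outcome and
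are unrelated to missingness given the outcome (D'Haultf{\oe}uille, 2010). If
all censoring occurred before any failure, the problem would be label shift,
where the error is polynomial in the inverse of a smallest singular value
(Lipton et al., 2018). Podkopaev and Ramdas (2021) and Yi et al.\ (in press)
give conformal methods for such one-step selection, and B\"ucker (2026) studies
weak shadow variables there. Wang et al.\ (2025) use shadow variables for
sequential dropout that depends on the next reward and state. Here dropout
depends on a label revealed only at the end, so the covariate law of a label at
risk is itself obscured by all later censoring.

The closest censoring model is that of Scharfstein et al.\ (1999), whose
dropout hazard depends on the final outcome through a parameter that is fixed
and then varied in a sensitivity analysis. Solving backwards in time is their
idea. We learn the dependence from the data and let it vary freely with time.
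Dependent censoring is not identified without restrictions (Tsiatis, 1975), and
other identifying restrictions include parametric copulas (Czado and Van
Keilegom, 2023) and pairs of proxies (Ying, 2022). We know of no earlier
identification theorem or minimax bound for the present model.

\section{Problem and procedures}
\label{sec:setup}

Each subject has covariates $X$, an event time $T>0$, a cause
$\varepsilon\in\{1,\dots,K\}$ and a censoring time $C\ge0$. Put
\[
Y=\varepsilon\,\1\{T\le\tstar\},\qquad m=\min(T,\tstar),\qquad
U=\min(m,C),\qquad \Delta=\1\{C\ge m\}.
\]
We observe $(X,U,\Delta)$, and $Y$ when $\Delta=1$, for $n$ i.i.d.\ calibration
subjects. The test subject is a further independent draw. A score $s(x,\ell)$
and a feature map $\phi(x)\in\R^d$ with $\|\phi\|\le1$ are fixed in advance,
for instance on a training sample. The vector of fitted class probabilities is
one choice of $\phi$. Vector norms are Euclidean and matrix norms are operator
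norms. A threshold $q$ gives the set $S_q(x)=\{\ell:s(x,\ell)\le q\}$, whose
coverage is
\[
F(q)=\Prob(V\le q),\qquad V=s(X,Y).
\]

A \emph{completion} is a vector $y\in\{0,\dots,K\}^n$ that agrees with the
observed labels. The true labels form the completion $\bY$. The risk set of
label $\ell$ under $y$ is $R^y_\ell(t)=\{i:y_i=\ell,\ U_i\ge t\}$. For a
censored subject $i$ write $R_i^y=R^y_{y_i}(U_i)$, and for a function $h$ of
the covariates define
\[
e_i^y(h)=h(X_i)-\frac1{|R_i^y|}\sum_{j\in R_i^y}h(X_j),\qquad
\eta_i^y=\frac1{\max\{|R_i^y|,b\}},\qquad
b=\sqrt{32\,n\log\{4(K+1)(n+1)^2\}} .
\]
These are the increments of a log-rank process and of a truncated Nelson--Aalen
estimate for censoring within a label,
\[
Z^y_\ell(t;h)=\sum_{i:\ \Delta_i=0,\ y_i=\ell,\ U_i\ge t}e_i^y(h),\qquad
\widehat\Lambda^y_\ell=\sum_{i:\ \Delta_i=0,\ y_i=\ell}\eta_i^y .
\]
Let $h_{\ell q}(x)=\1\{s(x,\ell)\le q\}$, and let $L=\log(1/g)$ for the
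constant $g$ of Assumption~\ref{as:pos} below. Call $y$ \emph{admissible at
$q$} if, for every label $\ell$,
\begin{equation}\label{eq:adm}
\sup_t\|Z^y_\ell(t;\phi)\|\le b,\qquad
\sup_t|Z^y_\ell(t;h_{\ell q})|\le b,\qquad
\widehat\Lambda^y_\ell\le3L .
\end{equation}
Put $N^y(q)=\sum_i\1\{s(X_i,y_i)\le q\}$ and
$k=\lceil(1-\alpha)(n+1)\rceil+1$. The \emph{completion procedure} outputs
$S_{\qhat}(X)$, where
\begin{equation}\label{eq:qhat}
\qhat=\min\big\{q:\ \text{some $y$ is admissible at $q$, and }
N^y(q)\ge k\text{ for every such }y\big\}.
\end{equation}
Here $q$ ranges over the values $s(X_i,\ell)$, and $\min\emptyset=+\infty$.

\begin{assumption}[Label-dependent censoring]\label{as:label}
$C\indep(X,m)\mid Y$, and for each label of positive probability
$G_\ell(t)=\Prob(C\ge t\mid Y=\ell)$ is continuous on $[0,\tstar]$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
For a known $g\in(0,1/2]$, each of these functions has $G_\ell(\tstar)\ge g$.
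\end{assumption}

The last assumption is not needed for the coverage floor. Put
$H_\ell(t)=\Prob(Y=\ell,\ m\ge t)$. Where this is positive, the \emph{profile}
of label $\ell$ is $p_\ell(t)=\E[\phi(X)\mid Y=\ell,\ m\ge t]$.

\begin{assumption}[Separation and drift]\label{as:sep}
There is $\sigma\in(0,1]$ such that, for all $t\in[0,\tstar]$,
\[
\Big\|\sum_{\ell:H_\ell(t)>0}u_\ell\,p_\ell(t)\Big\|\ge\sigma\|u\|
\]
for every vector $u$ that is indexed by these labels and sums to zero. Each
$p_\ell$ has total variation at most $v\in(0,\infty]$.
\end{assumption}

For two labels, separation says that their profiles stay $\sqrt2\sigma$ apart.
Taking $v=\infty$ leaves the drift unrestricted. The procedure uses neither
$\sigma$ nor $v$.

\section{A coverage floor for the completion procedure}
\label{sec:floor}

Marginal censoring weights can fail badly under these assumptions. Take $K=1$
and continuous scores, with those of label $1$ above those of label $0$. Censor
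a fraction $1-g$ of label $1$ before the first failure, and nobody else.
Kaplan--Meier weights are then equal on all complete cases. If
$\Prob(Y=1)=\alpha/\{\alpha+g(1-\alpha)\}$, label $1$ makes up a fraction
$\alpha$ of the complete cases, so coverage tends to $\Prob(Y=0)$. At
$\alpha=0.1$ and $g=1/4$ this is $0.69$. The completion procedure avoids the
failure because it rarely discards the truth.

\begin{lemma}[The true labels are admissible]\label{lem:true}
Under Assumptions~\ref{as:label} and~\ref{as:pos}, with probability at least
$1-1/(n+1)$ the completion $\bY$ is admissible at every $q$.
\end{lemma}
\deferred

\begin{theorem}[Coverage floor]\label{thm:floor}
Under Assumptions~\ref{as:label} and~\ref{as:pos}, for every $n$, $s$, $\phi$
and $\alpha\in(0,1)$,
\[
\Prob\big(Y\in S_{\qhat}(X)\big)\ge1-\alpha .
\]
\end{theorem}
\deferred

Appendix~\ref{sec:remarks} gives a per-cause version. It also extends the floor
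to censoring that depends on causes occurring after the horizon, as in the
simulation of Yang and Zhao (2026).

\section{Identification and the cost of a second cause}
\label{sec:cost}

An admissible completion may mislabel many individuals. The main step is that
it cannot be far wrong in aggregate. The exponent that governs its error is
\[
\Psi=\min\Big\{\frac L\sigma,\ \frac v\sigma,\ \sqrt{\frac{Lv}{\sigma}}\Big\}.
\]
Below, $c$ denotes constants that depend only on $K$. Put
\[
r_n=(\sigma g)^{-c}\,\frac{\log^{3/2}(2n)}{\sqrt n}\times
\begin{cases}1,&K=1,\\ e^{c\Psi},&K\ge2.\end{cases}
\]

\begin{lemma}[Stability of admissible completions]\label{lem:stable}
Under Assumptions~\ref{as:label} to~\ref{as:sep}, for a suitable $c$, the
following holds with probability at least $1-2/(n+1)$. The completion $\bY$ is
admissible at every $q$, and for every $q$, every $y$ admissible at $q$, all
$\ell$ and $t$, and $h\in\{1,h_{\ell q}\}$,
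\[
\Big|\sum_{i\in R^y_\ell(t)}h(X_i)-\sum_{i\in R^{\bY}_\ell(t)}h(X_i)\Big|
\le n\,r_n .
\]
\end{lemma}
\deferred

\begin{corollary}[Identification]\label{cor:ident}
Suppose that two laws satisfy Assumptions~\ref{as:label} and~\ref{as:pos}, that
one of them satisfies Assumption~\ref{as:sep}, and that they give the observed
data the same distribution. Then they give $(X,Y,m)$ the same distribution. In
particular their cumulative incidence functions agree on $[0,\tstar]$.
\end{corollary}
\deferred

We measure accuracy by $F(\qhat)$, the coverage given the calibration sample.
Marginal coverage alone would not do, since a coin toss between the empty set
and the full set attains it exactly.

\begin{theorem}[Rate]\label{thm:upper}
Under Assumptions~\ref{as:label} to~\ref{as:sep}, if $F$ is continuous, then
for a suitable $c$
\[
\E\big|F(\qhat)-(1-\alpha)\big|\le r_n .
\]
\end{theorem}
\deferred

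\begin{theorem}[Lower bound under competing risks]\label{thm:lower}
Let $K\ge2$. There are a score and a scalar feature map with the following
property. For all $g\le1/2$, $\sigma\le1/60$, $v\in(0,\infty]$, $n$ and
$\alpha$, and every possibly randomised threshold $\widetilde q$ computed from
the observed data, some law with continuous $F$ satisfies
Assumptions~\ref{as:label} to~\ref{as:sep} and has
\[
\E\big|F(\widetilde q)-(1-\alpha)\big|\ \ge\
\frac{\min\{\alpha,1-\alpha\}}{600}\,
\min\Big\{1,\ \frac{e^{\Psi/90}}{\sqrt n}\Big\}.
\]
\end{theorem}
\deferred

The lower bound applies to every rule, including one that knows $\sigma$ and
$v$ and offers no coverage floor. With Theorem~\ref{thm:upper} it gives
Table~\ref{tab:regimes}. For example, $v=\infty$ gives $e^\Psi=g^{-1/\sigma}$.

Informally, the exponent comes from a feedback loop. The subjects censored near
time $t$ are a mixture of the labels at risk, and the mixing shares are
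recovered by inverting the profiles. An error in a profile thus becomes an
error in a label's mass, magnified by $1/\sigma$. At an earlier time, the
profile is an average of later and earlier failures weighted by these masses.
If the profile drifts, the wrong mass produces a new profile error, and the
loop repeats. With one cause the loop is cut: the event-free profile never
moves, and the other label is the rest of the risk set.

\section{Discussion and limitations}
\label{sec:discussion}

Independence between censoring and the label can be exchanged for independence
between censoring and the covariates within each label. That is a substantive
assumption. It also excludes dependence on the failure time within a label, and
a variable such as year of entry, which drives censoring directly, must be kept
out of $s$ and $\phi$.

The bounds agree on the order of the exponent and not on its constant. They
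also leave a logarithmic gap in $n$, and we have not determined the dependence
on $K$. The laws in the lower bound are constructed, and typical cohorts may be
much easier. Oscillating profiles are not essential, however:
Remark~\ref{rem:monotone} obtains the exponent $\sigma^{-1/2}$ with monotone
ones.

The procedure shows what is attainable and is not yet a practical method. The
tolerance $b$ is conservative, and the algorithm of Remark~\ref{rem:compute} is
polynomial only for fixed $K$ and $d$, with a high degree. We report no
experiments.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.2em}\setlength{\itemindent}{-1.2em}%
\setlength{\itemsep}{0pt}\setlength{\parsep}{0pt}}
\item R. L. Berger and D. D. Boos. P values maximized over a confidence set for
the nuisance parameter. \emph{Journal of the American Statistical Association},
89:1012--1016, 1994.
\item M. B\"ucker. The price of a weak shadow variable: inference under
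nonignorable missingness as relevance vanishes. arXiv:2610.14695, 2026.
\item E. J. Cand\`es, L. Lei and Z. Ren. Conformalized survival analysis.
\emph{Journal of the Royal Statistical Society Series B}, 85:24--45, 2023.
\item C. Czado and I. Van Keilegom. Dependent censoring based on parametric
copulas. \emph{Biometrika}, 110:721--738, 2023.
\item X. D'Haultf{\oe}uille. A new instrumental method for dealing with
endogenous selection. \emph{Journal of Econometrics}, 154:1--15, 2010.
\item R. Farina, E. J. Tchetgen Tchetgen and A. K. Kuchibhotla. Doubly robust
and efficient calibration of prediction sets for right-censored time-to-event
outcomes. \emph{Biometrika}, 113:asag036, 2026.
\item A. Javanmardi, Y. Sale, P. Hofman and E. H\"ullermeier. Conformal
prediction with partially labeled data. PMLR 204:251--266, 2023.
\item Z. C. Lipton, Y.-X. Wang and A. Smola. Detecting and correcting for label
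shift with black box predictors. In \emph{International Conference on Machine
Learning}, 2018.
\item L. Mao. Conformal prediction for censored life history data.
arXiv:2611.15724, 2026.
\item I. Pinelis. Optimum bounds for the distributions of martingales in Banach
spaces. \emph{Annals of Probability}, 22:1679--1706, 1994.
\item A. Podkopaev and A. Ramdas. Distribution-free uncertainty quantification
for classification under label shift. PMLR 161:844--853, 2021.
\item D. O. Scharfstein, A. Rotnitzky and J. M. Robins. Adjusting for
nonignorable drop-out using semiparametric nonresponse models. \emph{Journal of
the American Statistical Association}, 94:1096--1120, 1999.
\item A. Tsiatis. A nonidentifiability aspect of the problem of competing
risks. \emph{Proceedings of the National Academy of Sciences}, 72:20--22, 1975.
\item H. Wang, Y. Xu, W. Lu and R. Song. Off-policy evaluation under
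nonignorable missing data. arXiv:2507.06961, 2025.
\item P.-\AA. Wedin. Perturbation theory for pseudo-inverses. \emph{BIT},
13:217--232, 1973.
\item S. Yang and W. Zhao. When does conformal calibration need censoring
weights? Cause-of-failure prediction sets under competing risks.
arXiv:2610.08602, 2026.
\item M. Yi, Z. Xiao, H. J. Wang and Y. Tang. Survival conformal prediction
under random censoring. \emph{Stat}, 14:e70052, 2025.
\item M. Yi, Y. Zhang, Y. Tang and H. J. Wang. Conformal prediction under
nonignorable missingness. \emph{Statistica Sinica}, in press.
\item A. Ying. Proximal survival analysis to handle dependent right censoring.
arXiv:2208.07014, 2022.
\end{list}

\appendix

\section{Remarks on the theory}
\label{sec:remarks}

\begin{remark}[Per-cause thresholds]
Define $\qhat_\ell$ by \eqref{eq:qhat}, replacing $N^y(q)\ge k$ by
\[
\#\{i:y_i=\ell,\ s(X_i,\ell)\le q\}\ \ge\
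\Big(1-\alpha+\frac1{n+1}\Big)\big(\#\{i:y_i=\ell\}+1\big).
\]
On the event of Lemma~\ref{lem:true}, $\qhat_\ell$ is at least the
class-conditional conformal threshold at level $1-\alpha+1/(n+1)$ computed from
the true labels. That event is independent of the test subject, and
$\qhat_\ell=+\infty$ if the level exceeds $1$. Hence
$\Prob\{s(X,\ell)\le\qhat_\ell\mid Y=\ell\}\ge1-\alpha$ for every label of
positive probability.
\end{remark}

\begin{remark}[Causes that occur after the horizon]
Suppose instead that $C\indep(X,T)\mid\varepsilon$, with continuity and
positivity for each cause. Use the $2K$ values of $(Y,\varepsilon)$ as labels,
with the score still depending only on $(X,Y)$, and let a completion also
supply $\varepsilon$ for the event-free subjects. Lemma~\ref{lem:true} and
Theorem~\ref{thm:floor} hold with the same proofs and $2K$ in place of $K+1$.

Identification can now fail, even when the two causes have separated profiles.
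Take the two laws in the proof of Theorem~\ref{thm:lower} with $J=1$, and move
the horizon into $(t_1,t_0)$. Their observed distributions coincide, while
their values of $\Prob(Y=2)$ differ by the factor $1+\theta/4$. This is why
Assumption~\ref{as:label} conditions on the horizon label.
\end{remark}

\begin{remark}[Computation]\label{rem:compute}
The proof of Lemma~\ref{lem:stable} allows $y$ to satisfy \eqref{eq:adm} with
right-hand sides $2b$, $2b$ and $4L$. Theorems~\ref{thm:floor}
and~\ref{thm:upper} therefore hold for any family of completions between the
admissible ones and these relaxed ones.

One such family can be searched by dynamic programming. Fix $q$ and assign
labels in decreasing order of censoring time. Round $\phi$, $e_i^y$ and
$\eta_i^y$ to a grid of mesh $1/(10dn)$, which changes each $Z$ by at most
$0.3$ and each $\widehat\Lambda$ by at most $0.1$. For each label, store the
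number of subjects assigned, their sums of $\phi$ and $h_{\ell q}$, and the
running statistics. Discard a state when a log-rank statistic exceeds $b+0.3$
in norm or a hazard exceeds $3L+0.1$. For fixed $K$ and $d$ there are
polynomially many states, and the final state determines $N^y(q)$.
\end{remark}

\section{Deferred proofs}
\label{sec:proofs}

Throughout, $\xi=\exp\{-b^2/(32n)\}=1/\{4(K+1)(n+1)^2\}$. Note that
$b\ge10\sqrt n$. We write $V_{(j)}$ for the $j$th smallest true calibration
score, with $V_{(j)}=+\infty$ for $j>n$.

\paragraph{Proof of Lemma~\ref{lem:true}.}
Condition on all $(X_i,Y_i,m_i)$ and fix $\ell$. The censoring times with label
$\ell$ are then i.i.d., with a continuous cumulative hazard
$\Lambda_\ell=-\log G_\ell\le L$ on $[0,\tstar]$. Given the earlier censorings
and the time of the next, the next censored subject is uniform on the current
risk set. For fixed $h$ with $\|h\|\le1$, the residuals $e_i^{\bY}(h)$, taken
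in increasing time and padded with zeros, are therefore $n$ martingale
differences of norm at most $2$.

By Pinelis (1994, Theorem~3.5), a Euclidean martingale started at zero, with
$n$ increments of norm at most $a$, reaches norm $x$ with probability at most
$2\exp\{-x^2/(2na^2)\}$. Each $Z^{\bY}_\ell(t;h)$ is a difference of two
partial sums, so $\sup_t\|Z^{\bY}_\ell(t;h)\|>b$ has probability at most
$2\xi$. As $q$ varies, $h_{\ell q}$ has at most $n+1$ distinct restrictions to
the sample. The first two conditions of \eqref{eq:adm} thus hold for all $q$
except with probability $2(n+2)\xi$.

Put $a(t)=|R^{\bY}_\ell(t)|$. The number of censorings with label $\ell$ has
compensator $\int a\,d\Lambda_\ell$, and its exponential supermartingale gives
\[
\E\exp\Big\{b\widehat\Lambda^{\bY}_\ell-\int_0^{\tstar}
a\,\big(e^{b/\max(a,b)}-1\big)\,d\Lambda_\ell\Big\}\le1 .
\]
Since $e^x-1\le2x$ on $[0,1]$, the integral is at most $2bL$. Hence
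$\Prob(\widehat\Lambda^{\bY}_\ell>3L)\le e^{-bL}$. If $b\le2n$ this is at most
$\xi$, because $L\ge\log2$. If $b>2n$, then
$\widehat\Lambda^{\bY}_\ell\le n/b<3L$ always. The total failure probability is
at most $(K+1)(2n+5)\xi\le1/(n+1)$. \qed

\paragraph{Proof of Theorem~\ref{thm:floor}.}
If $k>n$ then $\qhat=+\infty$. Otherwise $\qhat\ge V_{(k)}$ on the event of
Lemma~\ref{lem:true}. The true calibration scores and the test score are
exchangeable, so
$\Prob(V\le\qhat)\ge k/(n+1)-1/(n+1)\ge1-\alpha$. \qed

\paragraph{Proof of Lemma~\ref{lem:stable}.}
Write $A$ for any quantity of the form $(\sigma g)^{-c}b\log(2n)$, with $c$
allowed to change between occurrences. Since $\sigma g\le1/2$, this absorbs
constants and powers of $1/\sigma$, $L$ and $e^L$. It suffices to bound the
differences in the lemma by $Ae^{c\Psi}$, and by $A$ when $K=1$. We may assume
$b\ge6/\sigma$, since otherwise $n\le b^2\le A$.

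We use the discrete Gr\"onwall inequality in the following form. For
nonnegative sequences with $a_i'\le1/2$,
\begin{equation}\label{eq:gronwall}
x_j\le x_0+\sum_{1\le i<j}a_ix_i+\sum_{1\le i\le j}a_i'x_i\ \text{ for all }j
\quad\Longrightarrow\quad
x_j\le2x_0\exp\Big\{2\sum_i(a_i+a_i')\Big\}.
\end{equation}
To prove it, move $a_j'x_j$ to the left and use induction.

\emph{The event.} For $h\in\{1,\phi\}$ and a label $\ell$, let $\Xi$ be the
supremum over $t$ of the distance between
$\sum_{i\in R^{\bY}_\ell(t)}h(X_i)$ and its expectation. Symmetrisation,
followed by Doob's $L^2$ inequality in decreasing order of $U_i$, gives
$\E\,\Xi\le4\sqrt n$. One subject changes $\Xi$ by at most $2$, so the bounded
differences inequality gives
$\Prob(\Xi>b)\le\Prob(\Xi>\E\,\Xi+b/4)\le\xi$. By Assumption~\ref{as:label} the
two expectations are $nG_\ell(t)H_\ell(t)$ and
$nG_\ell(t)H_\ell(t)p_\ell(t)$. So except with probability
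$2(K+1)\xi\le1/(n+1)$, for all $\ell$ and $t$,
\begin{equation}\label{eq:event}
|R^{\bY}_\ell(t)|\le nH_\ell(t)+b,\qquad
\Big\|\sum_{i\in R^{\bY}_\ell(t)}\{\phi(X_i)-p_\ell(t)\}\Big\|\le2b
\quad\text{where }H_\ell(t)>0 .
\end{equation}
We work on the intersection of this event with that of Lemma~\ref{lem:true},
and the rest is deterministic. Fix $q$ and a completion $y$ satisfying
\eqref{eq:adm} with right-hand sides $2b$, $2b$ and $4L$. Renumber the subjects
so that the censored ones are $1,\dots,M$, with $U_1>\dots>U_M$; ties have
probability zero. Both $\sum_i\eta_i^y$ and $\sum_i\eta_i^{\bY}$ are at most
$4(K+1)L$.

\emph{Reference paths.} Call $\ell$ \emph{active} at step $i$ if
$H_\ell(U_i)\ge1/n$. An active label stays active at all later steps. At an
inactive step, $|R^{\bY}_\ell(U_i)|\le2b$ by \eqref{eq:event}.

For each $\ell$ and $h\in\{\phi,h_{\ell q}\}$ define a path $\bar h_{\ell i}$
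as follows. Set $\bar\phi_{\ell i}=p_\ell(U_i)$ at active steps. At inactive
steps use the value at the first active step, or zero if there is none. For
$h=h_{\ell q}$, let $\bar h_{\ell i}$ be the mean of $h$ over
$R^{\bY}_\ell(U_i)$, or zero if that set is empty. In both cases
\begin{equation}\label{eq:ref}
\|\bar h_{\ell i}\|\le1,\qquad
\sum_i\|\bar h_{\ell,i+1}-\bar h_{\ell i}\|\le2\log(2n),\qquad
\Big\|\sum_{j\in R^{\bY}_\ell(U_i)}\{h(X_j)-\bar h_{\ell i}\}\Big\|\le4b .
\end{equation}
Only the middle bound needs an argument. For $t<t'$, the vector $p_\ell(t)$ is
a convex combination of $p_\ell(t')$, with weight $H_\ell(t')/H_\ell(t)$, and a
vector of norm at most one. Hence
$\|p_\ell(t)-p_\ell(t')\|\le2\log\{H_\ell(t)/H_\ell(t')\}$, and these bounds
sum to at most $2\log n$ over the active steps. For an indicator, the $j$th
subject to join a set changes its mean by at most $1/j$. The path
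$\bar\phi_{\ell i}$ also has variation at most $v$.

\emph{Mass errors and profile errors.} Define $u_i\in\R^{K+1}$ by
$u_{\ell i}=\1\{y_i=\ell\}-\1\{Y_i=\ell\}$, and put
\[
\mu_j=\sum_{i\le j}u_i,\qquad
D_{\ell j}(h)=\sum_{i\le j}u_{\ell i}h(X_i),\qquad
\nu_{\ell j}(h)=D_{\ell j}(h)-\mu_{\ell j}\bar h_{\ell j}.
\]
The differences to be bounded are the $\mu_{\ell j}$ and the
$D_{\ell j}(h_{\ell q})$.

Let $\beta_i^y(h)$ be the mean of $h$ over $R_i^y$ minus $\bar h_{y_i,i}$, and
define $\beta_i^{\bY}(h)$ likewise, so that
\begin{equation}\label{eq:split}
h(X_i)=\bar h_{y_i,i}+\beta_i^y(h)+e_i^y(h),
\end{equation}
and similarly for $\bY$. With $\ell=y_i$, the vector $|R_i^y|\,\beta_i^y(h)$
equals $\nu_{\ell i}(h)$ plus the last sum in \eqref{eq:ref}. If $|R_i^y|<b$ we
can use $\|\beta_i^y(h)\|\le2$ instead. So for any linear map $Q$,
\begin{equation}\label{eq:beta}
\|Q\beta_i^y(h)\|\le\big\{4b\|Q\|+\|Q\nu_{y_i,i}(h)\|\big\}\,\eta_i^y,
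\qquad \|\beta_i^{\bY}(h)\|\le4b\,\eta_i^{\bY}.
\end{equation}
Sum \eqref{eq:split} over the $i\le j$ with label $\ell$, once for each
completion, and subtract. The residuals add up to log-rank statistics, so
\begin{equation}\label{eq:D}
\Big\|D_{\ell j}(h)-\sum_{i\le j}u_{\ell i}\bar h_{\ell i}\Big\|
\le A+\sum_{i\le j}\|\nu_{\ell i}(h)\|\,\eta_i^y .
\end{equation}

\emph{Inverting the profiles.} Let $B_i$ be the map
$u\mapsto\sum_\ell u_\ell\bar\phi_{\ell i}$ on the zero-sum vectors supported
on the labels active at step $i$. Let $Q_i$ be its pseudo-inverse, which is
zero if fewer than two labels are active. By Assumption~\ref{as:sep}, $Q_iB_i$
is the identity and $\|Q_i\|\le1/\sigma$. For injective maps $B,B'$ on the same
space, with pseudo-inverses $Q,Q'$, we have (Wedin, 1973)
\[
Q'-Q=-Q'(B'-B)Q+Q'Q'^{\top}(B'-B)^{\top}(I-BQ).
\]
Thus $\|Q_{i+1}-Q_i\|\le2\sigma^{-2}\|B_{i+1}-B_i\|$ unless the active set
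changes, which happens at most $K+1$ times. By \eqref{eq:ref}, the sequence
$Q_i$ has supremum and total variation at most $c\sigma^{-2}\log(2n)$. The same
holds for the sequence of maps $z\mapsto(Q_iz)_\ell\,\bar h_{\ell i}$.

Put
\[
z_i=e_i^{\bY}(\phi)-e_i^y(\phi),\qquad \rho_i=u_i-Q_iz_i,\qquad
\Gamma_j=\sum_{i\le j}\|\rho_i\| .
\]
The partial sums of the $z_i$ have norm at most $3(K+1)b$. Substituting
$u_i=Q_iz_i+\rho_i$ and summing the first term by parts gives
\begin{equation}\label{eq:mu}
\|\mu_j\|\le A+\Gamma_j,\qquad
\Big\|\sum_{i\le j}u_{\ell i}\bar h_{\ell i}\Big\|\le A+\Gamma_j .
\end{equation}
Together with \eqref{eq:D}, this gives
\begin{equation}\label{eq:nu}
\|\nu_{\ell j}(h)\|\le A+2\Gamma_j+\sum_{i\le j}\|\nu_{\ell i}(h)\|\,\eta_i^y .
\end{equation}
By \eqref{eq:gronwall}, \eqref{eq:mu} and \eqref{eq:nu}, every $\mu_{\ell j}$
and $D_{\ell j}(h)$ has norm at most $g^{-c}(A+\Gamma_M)$. It remains to bound
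$\Gamma_M$. From now on $h=\phi$, and we drop it from the notation.

If $y_i$ and $Y_i$ are both active at step $i$, then \eqref{eq:split} gives
$B_iu_i=z_i+\beta_i^{\bY}-\beta_i^y$, and so
$\rho_i=Q_i(\beta_i^{\bY}-\beta_i^y)$. There are few other steps. Among the
steps at which $\ell$ is inactive, at most $2b$ have $Y_i=\ell$. The $j$th of
those with $y_i=\ell$ has $|R_i^y|\le2b+j$. If there are $j^*$ of them, the
hazard constraint gives $\sum_{j\le j^*}1/(2b+j)\le4L$, so $j^*\le3be^{4L}$. At
each of these steps $\|\rho_i\|\le\sqrt2+4/\sigma$. Using \eqref{eq:beta} at
the remaining steps,
\begin{equation}\label{eq:Gamma}
\Gamma_j\le A+\sum_{i\le j}\|Q_i\nu_{y_i,i}\|\,\eta_i^y
\le A+\frac1\sigma\sum_{i\le j}w_i\eta_i^y,
\qquad w_i=\max_\ell\|\nu_{\ell i}\| .
\end{equation}

\emph{Any number of causes.} Inserting \eqref{eq:Gamma} in \eqref{eq:nu} gives
$w_j\le A+(3/\sigma)\sum_{i\le j}w_i\eta_i^y$. Since $3\eta_i^y/\sigma\le1/2$,
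\eqref{eq:gronwall} yields $w_j\le Ae^{cL/\sigma}$.

For a second bound, when $v<\infty$, put
$\tau_i=\max_\ell\|\bar\phi_{\ell,i+1}-\bar\phi_{\ell i}\|$, so that
$\sum_i\tau_i\le(K+1)v$. Summation by parts gives
\[
\sum_{i\le j}u_{\ell i}\bar\phi_{\ell i}-\mu_{\ell j}\bar\phi_{\ell j}
=-\sum_{i<j}\mu_{\ell i}(\bar\phi_{\ell,i+1}-\bar\phi_{\ell i}),
\]
and then \eqref{eq:D} gives
$w_j\le A+\sum_{i<j}\tau_i\|\mu_i\|+\sum_{i\le j}w_i\eta_i^y$. For
$\omega\in(0,1]$ let $x_j=w_j+\omega\|\mu_j\|$. By \eqref{eq:mu} and
\eqref{eq:Gamma},
\[
x_j\le A+\frac1\omega\sum_{i<j}\tau_ix_i
+\Big(1+\frac\omega\sigma\Big)\sum_{i\le j}\eta_i^yx_i,
\qquad\text{so}\qquad
w_j\le A\exp\Big\{c\Big(\frac v\omega+\frac{\omega L}\sigma\Big)\Big\}.
\]
The choice $\omega=\sigma$ gives $Ae^{cv/\sigma}$. If $\sigma v\le L$, the
choice $\omega=\sqrt{\sigma v/L}$ gives $Ae^{c\sqrt{Lv/\sigma}}$. If
$\sigma v>L$, then $L/\sigma<\sqrt{Lv/\sigma}$ and the first bound applies.
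Hence $w_j\le Ae^{c\Psi}$, and $\Gamma_M\le Ae^{c\Psi}$ by \eqref{eq:Gamma}.

\emph{One cause.} Every subject with $Y=0$ has $m=\tstar$, so $\bar\phi_{0i}$
does not depend on $i$. The left side of \eqref{eq:D} is then $\|\nu_{0j}\|$,
and \eqref{eq:gronwall} gives $\|\nu_{0j}\|\le A$. When $K=1$ we have
$D_{0j}+D_{1j}=0$. If both labels are active at step $j$, it follows that
$\nu_{0j}+\nu_{1j}=-B_j\mu_j$, and so $Q_j\nu_{1j}=-\mu_j-Q_j\nu_{0j}$.
Otherwise $Q_j=0$. In all cases
$\|Q_j\nu_{\ell j}\|\le A+\|\mu_j\|\le A+\Gamma_j$. The first inequality of
\eqref{eq:Gamma} becomes $\Gamma_j\le A+\sum_{i\le j}\Gamma_i\eta_i^y$, which
has no factor $1/\sigma$. By \eqref{eq:gronwall}, $\Gamma_M\le A$. \qed

\paragraph{Proof of Corollary~\ref{cor:ident}.}
Couple samples from the two laws so that their observed data coincide. Let
$\bY$ be the true labels under the separated law, and $y$ those under the
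other. With probability tending to one, $y$ is admissible by
Lemma~\ref{lem:true}, and Lemma~\ref{lem:stable} applies to it. Taking $h=1$
and using the law of large numbers, the two laws agree on
$\Prob(Y=\ell,U\ge t)$. The part of this probability with $\Delta=1$ is
observed, so they also agree on the distribution of $(Y,U,\Delta)$. They
therefore share the hazard
\[
d\Lambda_\ell(t)=\frac{\Prob(Y=\ell,\ U\in dt,\ \Delta=0)}{\Prob(Y=\ell,\ U\ge t)},
\]
and hence $G_\ell(t)$, wherever the denominator is positive. Finally,
$\E f(X,Y,m)=\E[\Delta f(X,Y,U)/G_Y(U)]$ for every bounded $f$. \qed

\paragraph{Proof of Theorem~\ref{thm:upper}.}
Apply Lemma~\ref{lem:stable} at $t=0$ and sum over the labels. On its event,
$|N^y(q)-N^{\bY}(q)|\le(K+1)nr_n$ for every $y$ admissible at $q$, and $\bY$ is
one such completion. Hence $V_{(k)}\le\qhat\le V_{(k')}$, where
$k'=k+\lceil(K+1)nr_n\rceil$. Since $F$ is continuous, $F(V_{(j)})$ has mean
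$\min\{1,j/(n+1)\}$ and variance at most $1/n$. Adding the probability of the
complementary event gives $\E|F(\qhat)-(1-\alpha)|\le c(r_n+n^{-1/2})$.
Enlarging the constant in $r_n$ finishes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}.}
We build two laws whose observed distributions differ only in an exponentially
small group of late failures, and then use Le Cam's two-point argument.

\emph{Parameters.} Put $J=\lfloor\Psi/30\rfloor$ and, with $1/0=\infty$,
\[
\gamma=\min\Big\{\frac15,\frac L{2J}\Big\},\qquad
\delta=\min\Big\{\frac14,\frac v{2J}\Big\},\qquad
\theta=\frac14\min\Big\{1,\sqrt{2^J/n}\Big\}.
\]
The product $\gamma\delta$ is one of $1/20$, $v/(10J)$, $L/(8J)$ and
$Lv/(4J^2)$. By the definition of $\Psi$ and $\sigma\le1/60$, each of these is
at least $3\sigma$.

Let $X=(X^{(1)},X^{(2)})$, where $\phi(X)=X^{(1)}\in\{-1,1\}$ and $X^{(2)}$ is
uniform on $[0,1]$ and independent of everything else. Only labels $1$ and $2$
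occur. Their scores are $s(x,1)=x^{(2)}/2$ and $s(x,2)=1-x^{(2)}/2$, and the
other labels score $1$. Failures occur at times $\tstar>t_0>\dots>t_J>0$. Put
$t_{J+1}=0$.

\emph{Building a law from its risk sets.} Suppose that we are given measures
$a_{\ell j}$ on $\{-1,1\}$ and numbers $\lambda_{\ell j}\ge0$, for
$\ell\in\{1,2\}$ and $0\le j\le J$, such that the measures
\[
f_{\ell0}=a_{\ell0},\qquad
f_{\ell,j+1}=a_{\ell,j+1}-(1+\lambda_{\ell j})a_{\ell j}\quad(j<J)
\]
are nonnegative. Set $G_\ell(t_j)=\prod_{i=j}^J(1+\lambda_{\ell i})^{-1}$ and
$G_\ell(0)=1$, interpolate linearly, and keep $G_\ell$ constant on
$[t_0,\tstar]$. Give $(Y,T,X^{(1)})=(\ell,t_j,x)$ the mass
$f_{\ell j}(x)/G_\ell(t_j)$, and divide by the total mass $W$. Given $Y$, draw
$C$ independently from $G_Y$. Then Assumption~\ref{as:label} holds.

By induction on $j$,
$G_\ell(t_j)\sum_{i\le j}f_{\ell i}/G_\ell(t_i)=a_{\ell j}$. So the profile
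$p_\ell$ on $(t_{j+1},t_j]$ is the mean of the normalised measure
$a_{\ell j}$. Up to the factor $1/W$, the observed failures at $t_j$ have
measures $f_{\ell j}$, and the censorings in $(t_{j+1},t_j)$ are uniform in
time with covariate measure $\sum_\ell\lambda_{\ell j}a_{\ell j}$. The
probability of label $\ell$ is the mass of $(1+\lambda_{\ell J})a_{\ell J}/W$.

\emph{The two laws.} Let $\langle p\rangle$ be the probability measure on
$\{-1,1\}$ with mean $p$, which is affine in $p$. Put $\zeta_j=(-1)^j$,
$z_0=0$ and $z_{j+1}=z_j+\zeta_j(1-\gamma)\delta/2$, and define
\[
a_{1j}=2^j\langle z_j+\zeta_j\delta\rangle,\qquad
a_{2j}=2^j\langle z_j+\zeta_j(1-\gamma)\delta\rangle,\qquad
D_j=\theta\gamma2^j\langle z_j\rangle .
\]
Comparing masses and first moments gives the two identities on which the
construction rests,
\begin{equation}\label{eq:cycle}
D_j=\theta\{a_{2j}-(1-\gamma)a_{1j}\},\qquad
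D_{j+1}=D_j+\theta\gamma\,a_{2j}.
\end{equation}
Let $\kappa_j=\gamma$ for $j<J$, and $\kappa_J=1/4$. The laws $P$ and $P'$ are
built from
\[
\begin{array}{lllll}
P: & a_{1j}, & a_{2j}, &
\lambda_{1j}=\kappa_j\{1-\theta(1-\gamma)\}, & \lambda_{2j}=\kappa_j\theta,\\[2pt]
P': & a_{1j}'=a_{1j}+D_j, & a_{2j}'=a_{2j}-D_j, &
\lambda_{1j}'=\kappa_j, & \lambda_{2j}'=0 .
\end{array}
\]
The first identity in \eqref{eq:cycle} gives
$\sum_\ell\lambda'_{\ell j}a'_{\ell j}=\sum_\ell\lambda_{\ell j}a_{\ell j}$, so
the censored subjects look the same under both laws. For $j<J$, the two
identities together give
\[
(1+\lambda'_{1j})a'_{1j}=(1+\lambda_{1j})a_{1j}+D_{j+1},\qquad
(1+\lambda'_{2j})a'_{2j}=(1+\lambda_{2j})a_{2j}-D_{j+1}.
\]
Hence $f'_{\ell j}=f_{\ell j}$ for all $j\ge1$. The only observable difference
is that $D_0$ moves from label $2$ to label $1$ at time $t_0$. The laws share
the total mass $W=2^J\{2+(1+\theta\gamma)/4\}$, which lies between $2\cdot2^J$
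and $3\cdot2^J$.

\emph{The assumptions.} The normalised means of $a_{1j}$, $a_{2j}$, $a'_{1j}$
and $a'_{2j}$ are $z_j+\zeta_j\delta\,x$, with $x$ equal to
\[
1,\qquad 1-\gamma,\qquad \frac1{1+\theta\gamma},\qquad
\frac{1-\gamma}{1-\theta\gamma},
\]
respectively. All these means lie in $[-\delta,\delta]\subset[-1/4,1/4]$. In
particular, $a_{\ell j}$ gives each point a mass between $\frac38 2^j$ and
$\frac58 2^j$. For $j<J$ we have $\lambda_{\ell j}\le1/5$, and
$2\cdot\frac38\ge\frac65\cdot\frac58$, so $f_{\ell,j+1}\ge0$. Also
$a_{20}'\ge0$, since $D_0$ has mass at most $1/20$. Both laws are therefore
well defined.

Under both laws
$1/G_\ell(\tstar)\le\frac54e^{J\gamma}\le\frac54e^{L/2}\le e^L$, which is
Assumption~\ref{as:pos}. Each profile has variation at most $2J\delta\le v$.
The two profiles are $\gamma\delta$ apart under $P$. Under $P'$ their distance
is
\[
\gamma\delta\,\frac{1-2\theta+\theta\gamma}{1-\theta^2\gamma^2}
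\ge\frac{\gamma\delta}2\ge\sqrt2\,\sigma .
\]
So Assumption~\ref{as:sep} holds for both.

\emph{Testing.} The observed distributions differ on four cells, by
$\theta\gamma/(2W)$ on each, and each of these cells has $P$-probability at
least $3/(8W)$. Their $\chi^2$ divergence is thus at most
$\frac83\theta^2\gamma^2/W\le\theta^22^{-J}$. This also bounds the
Kullback--Leibler divergence. By Pinsker's inequality, the total variation
distance between the two $n$-samples is at most
$(n\theta^22^{-J}/2)^{1/2}<1/2$.

\emph{Coverage.} The label probabilities differ by much more:
\[
P(Y=2)-P'(Y=2)=\frac{2^J\{(1+\theta/4)-(1-\theta\gamma)\}}W\ge\frac\theta{12}.
\]
The score is uniform on $[0,1/2]$ for label $1$ and on $[1/2,1]$ for label $2$.
Its distribution functions $F$ and $F'$ under the two laws are continuous, and
for $q\in[0,1]$
\[
F'(q)-F(q)\ge\frac\theta{12}\cdot2\min\{q,1-q\}
\ge\frac\theta{12}\min\{F(q),1-F(q)\}.
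\]
Put $\bar\alpha=\min\{\alpha,1-\alpha\}$. For any $q$, either
$|F(q)-(1-\alpha)|\ge\bar\alpha/2$ or $\min\{F(q),1-F(q)\}\ge\bar\alpha/2$. In
both cases
\[
|F(q)-(1-\alpha)|+|F'(q)-(1-\alpha)|\ge\bar\alpha\theta/24 .
\]
Integrate this at $q=\widetilde q$ against the common part of the two sampling
distributions, which has mass at least $1/2$. One of the two expected errors is
then at least $\bar\alpha\theta/96$. The theorem follows from
$2^{J/2}\ge e^{\Psi/90}/\sqrt2$ and $384\sqrt2<600$. \qed

\begin{remark}[Monotone profiles]\label{rem:monotone}
If $v\le1/4$ and $J\ge1$, take $\zeta_j=1$ for every $j$. The identities
\eqref{eq:cycle} are unchanged. All means lie in
$[0,J\delta/2+\delta]\subset[0,1/4]$, and each profile has variation at most
$J\delta/2\le v$. The proof goes through with every profile monotone in time.
\end{remark}

\end{document}
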